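\documentclass[11pt,a4paper]{article}

\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\h}{\widehat}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf A Short Proof of the Solvability of Monotone\\ Forward-Backward Volterra Integral Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Li, Wang, and Yong proved that a coupled forward-backward Volterra integral equation (FBVIE, for short) is uniquely solvable on any finite time interval, provided its coefficients are continuous and satisfy Lipschitz conditions and a non-local monotonicity condition. We give a short, self-contained proof of their theorem. Writing the FBVIE as $Z-\Phi(Z)=z$ in a space of continuous paths, we establish one stability estimate for $I-\lambda\Phi$, uniform in $\lambda\in[0,1]$. It gives uniqueness at once, and it lets the method of continuation start from the identity map. No auxiliary coupled system has to be solved, and no approximation is needed. The proof uses the monotonicity condition only after integration in time, which is a strictly weaker requirement.

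\medskip

\noindent{\bf Keywords.} forward-backward Volterra integral equation, non-local monotonicity condition, stability estimate, method of continuation.

\medskip

\noindent{\bf AMS subject classifications.} 45D05, 45G15, 49K21.

\section{Introduction}

Coupled forward-backward Volterra integral equations (FBVIEs, for short) arise when a system with memory is controlled optimally. For instance, consider the state equation and cost functional
\begin{align*}
&X(t)=x(t)+\int_0^t\big[A(t,s)X(s)+B(t,s)u(s)\big]ds,\qquad t\in[0,T],\\
&J(u)=\int_0^T\Big[Q(t,X(t))+\frac12|u(t)|^2\Big]dt+M(X(T)).
\end{align*}
For smooth data, the maximum principle ties an optimal control to an adjoint function $Y$ through
\begin{align*}
&u(t)=-B(T,t)^\top M_x(X(T))-\int_t^TB(s,t)^\top Y(s)ds,\\
&Y(t)=Q_x(t,X(t))+A(T,t)^\top M_x(X(T))+\int_t^TA(s,t)^\top Y(s)ds;
\end{align*}
see \cite[Section 1]{LWY}. Eliminating $u$ leaves a system of the form
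\begin{equation}\label{FBVIE}
\left\{\begin{aligned}
&X(t)=x(t)+\int_0^tf\Big(t,s,X(s),Y(s),\int_s^TK(s,r)Y(r)dr,X(T)\Big)ds,\\
&Y(t)=h(t,X(t),X(T))+\int_t^Tg(t,s,X(s),Y(s))ds,\qquad t\in[0,T].
\end{aligned}\right.
\end{equation}
Li, Wang, and Yong \cite{LWY} studied \eqref{FBVIE} through an equivalent differential system, whose unknowns have two arguments and equal $(X,Y)$ on the diagonal:
\begin{equation}\label{ODE}
\left\{\begin{aligned}
&\cX_s(t,s)=f\Big(t,s,\cX(s,s),\cY(s,s),\int_s^TK(s,r)\cY(r,r)dr,\cX(T,T)\Big),\quad s\les t,\\
&\cY_s(t,s)=-g(t,s,\cX(s,s),\cY(s,s)),\quad t\les s,\\
&\cX(t,0)=x(t),\qquad \cY(t,T)=h(t,\cX(t,t),\cX(T,T)).
\end{aligned}\right.
\end{equation}
They introduced a non-local monotonicity condition and showed that, together with continuity and Lipschitz assumptions, it makes \eqref{ODE} uniquely solvable with no restriction on $T$.

\medskip

For forward-backward differential equations (FBDEs, for short), there are two classical ways to reach a long time horizon. One is the {\it four-step method} of Ma, Protter, and Yong \cite{MPY}, which in the Volterra setting leads to an equation on a path space; see Wang, Yong, and Zhang \cite{WYZ22}. The other is the {\it method of continuation} of Hu and Peng \cite{HP}, Yong \cite{Yong}, and Peng and Wu \cite{PW}, which deforms the given system into one known to be solvable. The proof in \cite{LWY} takes the second way. Its deformation starts from another coupled monotone FBVIE, which is solved by mollification and the existence theorem of \cite{PW}. This raises two questions:

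\medskip

(i) \emph{Can the continuation start from an equation that needs no solving?}

\medskip

(ii) \emph{Can a single estimate give both uniqueness and existence?}

\medskip

Under the assumptions of \cite{LWY}, the answer to both is yes. We write \eqref{FBVIE} as $Z-\Phi(Z)=(x,0)$, with $Z=(X,Y)$, and prove that in the supremum norm
\begin{equation}\label{key}
\|Z_1-Z_2\|\les C_*\big\|(I-\lambda\Phi)(Z_1)-(I-\lambda\Phi)(Z_2)\big\|,
\end{equation}
with $C_*$ independent of $\lambda\in[0,1]$. The monotonicity of $\lambda\Phi$ degenerates as $\lambda\downarrow0$, but the coupling weakens at the same rate, so the constant stays bounded. The contraction principle then carries surjectivity from $I$ to $I-\Phi$.

\medskip

Several ingredients are borrowed. The monotonicity condition and the duality pairing behind it are due to \cite{LWY}. Multiplying all coefficients by the continuation parameter, while allowing arbitrary inputs, is a device used for McKean--Vlasov systems by Carmona and Delarue \cite[Section 5]{CD}; see also Huang and Tang \cite[Section 4]{HT}. The passage from \eqref{key} to surjectivity is the Lipschitz version of the classical method of continuity \cite[Theorem 5.2]{GT}. Keyworth \cite{Keyworth} recently gave an operator formulation of a different class of forward-backward systems, with a continuation that starts from a coupled affine system. Our contribution is the uniform estimate \eqref{key} for FBVIEs and the short proof that results from it.

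\medskip

Section \ref{sec:pre} contains the assumptions and the theorem. In Section \ref{sec:well} we set up the operator $\Phi$, compare our deformation with that of \cite{LWY}, and then prove uniqueness and existence. Section \ref{sec:ex} gives two examples concerning the assumptions.

\section{Preliminaries and the main result}\label{sec:pre}

Fix $T>0$, and let
$$
\Delta_*=\{(t,s):0\les s\les t\les T\},\qquad \Delta^*=\{(t,s):0\les t\les s\les T\}.
$$
The data of \eqref{FBVIE} are maps
\begin{align*}
&x:[0,T]\to\R^n,\qquad K:\Delta^*\to\R^{m\times n},\qquad f:\Delta_*\times\R^n\times\R^n\times\R^m\times\R^n\to\R^n,\\
&g:\Delta^*\times\R^n\times\R^n\to\R^n,\qquad h:[0,T]\times\R^n\times\R^n\to\R^n.
\end{align*}
We write $\|\cdot\|$ for the supremum norm and work in the Banach space
$$
E=C([0,T];\R^n)\times C([0,T];\R^n),\qquad \|(X,Y)\|=\|X\|+\|Y\|.
$$
For $Z=(X,Y)\in E$, put
\begin{align*}
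&f^Z(t,s)=f\Big(t,s,X(s),Y(s),\int_s^TK(s,r)Y(r)dr,X(T)\Big),\\
&g^Z(t,s)=g(t,s,X(s),Y(s)),\qquad h^Z(t)=h(t,X(t),X(T)).
\end{align*}
Given $Z_i=(X_i,Y_i)\in E$, $i=1,2$, a hat denotes the value at $Z_1$ minus the value at $Z_2$. Thus $\h X=X_1-X_2$, $\h f=f^{Z_1}-f^{Z_2}$, and so on. For the function $G$ below, $\h G=G(X_1(T))-G(X_2(T))$.

\medskip

\noindent{\bf (A1)} There exist constants $\gamma,\kappa>0$, a symmetric matrix $G_0\ges0$, and a function $G:\R^n\to\R^n$ such that, for all $Z_1,Z_2\in E$,
\begin{equation}\label{G}
\lan\h G,\h X(T)\ran\ges|G_0^{1/2}\h X(T)|^2,\qquad |\h G|\les\kappa|G_0^{1/2}\h X(T)|,
\end{equation}
and, for all $t\in[0,T]$,
\begin{equation}\label{MC}
\int_t^T\lan\h Y(s),\h f(s,t)\ran ds-\Big\lan\h h(t)+\int_t^T\h g(t,s)ds,\h X(t)\Big\ran+\lan\h G,\h f(T,t)\ran\les-\gamma|\h X(t)|^2.
\end{equation}

\noindent{\bf (A2)} The maps $x,K,f,g,h$ are continuous, and there is $L>0$ such that, for all values of the arguments,
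\begin{align*}
&|f(t,s,x_1,y_1,y_1',x_1')-f(t,s,x_2,y_2,y_2',x_2')|\\
&\qquad\les L\big(|x_1-x_2|+|y_1-y_2|+|y_1'-y_2'|+|G_0(x_1'-x_2')|\big),\\
&|g(t,s,x_1,y_1)-g(t,s,x_2,y_2)|\les L\big(|x_1-x_2|+|y_1-y_2|\big),\\
&|h(t,x_1,x_1')-h(t,x_2,x_2')|\les L\big(|x_1-x_2|+|G_0(x_1'-x_2')|\big).
\end{align*}

The following theorem contains \cite[Theorem 2.1]{LWY}.

\begin{theorem}\label{thm}
Under {\rm(A1)} and {\rm(A2)}, equation \eqref{FBVIE} has exactly one solution $(X,Y)\in E$, and system \eqref{ODE} has exactly one solution $(\cX,\cY)\in C(\Delta_*;\R^n)\times C(\Delta^*;\R^n)$. The same is true if \eqref{MC} is only assumed to hold after both sides are integrated over $t\in[0,T]$.
\end{theorem}

\begin{remark}\label{rem}
In \cite{LWY}, the function $G$ is also assumed smooth, and $f,g,h$ are assumed H\"older continuous in $t$. We need neither. The displayed definition of $\h f$ in \cite[(1.15)]{LWY} has a misprint: the index $1$ is changed to $2$ only in the last argument. The proofs and examples of that paper use the full difference $f^{Z_1}-f^{Z_2}$, as we do. Example \ref{ex2} shows that the correction is necessary.
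\end{remark}

\begin{remark}
Before \cite{LWY}, Hamaguchi \cite{Ham} treated related stochastic systems on short time intervals, and Wang, Yong, and Zhou \cite{WYZ23} treated the linear systems of linear-quadratic control on arbitrary intervals. For nonlinear systems under (A1) and (A2), the proof in \cite{LWY} is the only earlier one known to us.
\end{remark}

\section{Well-posedness}\label{sec:well}

Throughout this section, (A1) and (A2) are in force. The letter $C$ denotes a constant that may change from one occurrence to the next. It depends only on $T,L,\gamma,\kappa,|G_0|$, and $\max|K|$, and never on $\lambda$, $Z_1$, or $Z_2$.

\subsection{An operator on the path space}

Define $\Phi(Z)=(F^Z,H^Z)$ by
$$
F^Z(t)=\int_0^tf^Z(t,s)ds,\qquad H^Z(t)=h^Z(t)+\int_t^Tg^Z(t,s)ds.
$$
Since the data are continuous, $\Phi$ maps $E$ into $E$. Equation \eqref{FBVIE} reads $Z-\Phi(Z)=(x,0)$. We now express the two assumptions in terms of $\Phi$. For $Z_1,Z_2\in E$, set
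$$
N=\Big(\int_0^T|\h X(t)|^2dt+|G_0^{1/2}\h X(T)|^2\Big)^{1/2}.
$$
Because $\int_0^T|\h X|dt+|G_0\h X(T)|\les CN$ and $K$ is bounded, (A2) gives
\begin{equation}\label{Lip}
\begin{aligned}
|\h F(t)|&\les C\Big(N+\int_0^T|\h Y(s)|ds\Big),\\
|\h H(t)|&\les C\big(N+|\h X(t)|\big)+L\int_t^T|\h Y(s)|ds.
\end{aligned}
\end{equation}
As $N\les C\|\h X\|$, the map $\Phi$ is Lipschitz on $E$, say with constant $\ell>0$.

Next, integrate \eqref{MC} over $[0,T]$ and exchange the order of integration in the first term. Since $\int_0^s\h f(s,t)dt=\h F(s)$, the integrated inequality is
\begin{equation}\label{IMC}
\int_0^T\big[\lan\h Y,\h F\ran-\lan\h H,\h X\ran\big]dt+\lan\h G,\h F(T)\ran\les-\gamma\int_0^T|\h X|^2dt.
\end{equation}
No other use will be made of \eqref{MC}.

\subsection{Comparison with the continuation of Li, Wang, and Yong}

In \cite{LWY}, the operator $\Phi$ is joined by a segment to the coupled operator
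$$
\Phi_0(X,Y)(t)=\Big(-\int_0^t\Big[\int_s^TY(r)dr+G(X(T))\Big]ds,\ X(t)\Big).
$$
This keeps the monotonicity constant away from zero, at the price of having to invert $I-\Phi_0$. The inversion is \cite[Lemma 3.2]{LWY}: for smooth data the equation is turned into an FBDE and solved by \cite{PW}, and continuous data are reached through a Cauchy sequence of mollified problems. Separate energy computations are made for uniqueness, for this limit, and for the continuation step.

We join $\Phi$ to $0$ instead. The starting equation is then $Z=z$, so the FBDE, the theorem of \cite{PW}, and the approximation all disappear. The only energy computation left is Step 1 below. It applies to arbitrary pairs of paths, and therefore need not be repeated for the existence proof.

\subsection{Uniqueness}

\begin{proposition}\label{prop}
There is $C_*>0$ such that \eqref{key} holds for all $\lambda\in[0,1]$ and all $Z_1,Z_2\in E$. In particular, each $I-\lambda\Phi$ is injective.
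\end{proposition}

\begin{proof}
Put
$$
a=\h X-\lambda\h F,\qquad b=\h Y-\lambda\h H,\qquad \rho=\|a\|+\|b\|.
$$
We must show that $\|\h Z\|\les C\rho$.

\medskip

\emph{Step 1.} Multiply \eqref{IMC} by $\lambda$, and substitute $\lambda\h F=\h X-a$ and $\lambda\h H=\h Y-b$. The two terms $\lan\h Y,\h X\ran$ cancel, leaving
$$
\lambda\gamma\int_0^T|\h X|^2dt+\lan\h G,\h X(T)\ran\les\int_0^T\big[\lan\h Y,a\ran-\lan b,\h X\ran\big]dt+\lan\h G,a(T)\ran.
$$
By \eqref{G} and $0\les\lambda\les1$, the left side is at least $\min\{\gamma,1\}\lambda^2N^2$, and the right side is at most $C\rho\|\h Z\|$. Hence
\begin{equation}\label{step1}
(\lambda N)^2\les C\rho\|\h Z\|.
\end{equation}

\emph{Step 2.} Let $v(t)=\int_t^T|\h Y(s)|ds$. From $\h Y=b+\lambda\h H$ and \eqref{Lip},
\begin{equation}\label{Y}
-v'(t)=|\h Y(t)|\les\rho+C\lambda\big(N+|\h X(t)|\big)+Lv(t).
\end{equation}
Multiplying by $e^{Lt}$ and integrating over $[0,T]$, with $v(T)=0$, we get
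$$
v(0)\les e^{LT}\int_0^T\big[\rho+C\lambda\big(N+|\h X(t)|\big)\big]dt\les C(\rho+\lambda N).
$$
Now $\h X=a+\lambda\h F$ and \eqref{Lip} give $\|\h X\|\les C(\rho+\lambda N)$. Since $v(t)\les v(0)$, inequality \eqref{Y} then gives the same bound for $\|\h Y\|$. By \eqref{step1} and Young's inequality,
$$
\|\h Z\|\les C(\rho+\lambda N)\les C\rho+C\big(\rho\|\h Z\|\big)^{1/2}\les C\rho+\frac12\|\h Z\|,
$$
and the claim follows.
\end{proof}

\subsection{Existence}

\begin{lemma}\label{lem}
For every $\lambda\in[0,1]$, the map $I-\lambda\Phi$ is a bijection of $E$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop}, only surjectivity is in question. Suppose that $I-\lambda\Phi$ is onto for some $\lambda\in[0,1]$. By \eqref{key}, its inverse $R:E\to E$ is Lipschitz with constant $C_*$. Let $z\in E$, and let $\mu\in[0,1]$ satisfy $|\mu-\lambda|\les\delta:=1/(2C_*\ell)$. Then
$$
Z\mapsto R\big(z+(\mu-\lambda)\Phi(Z)\big)
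$$
is a contraction of $E$ with constant $1/2$, and its fixed point satisfies $Z-\mu\Phi(Z)=z$. So $I-\mu\Phi$ is onto. The identity is onto and $\delta$ does not depend on $\lambda$, so finitely many steps from $\lambda=0$ cover $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
By Lemma \ref{lem} with $\lambda=1$, equation \eqref{FBVIE} has exactly one solution in $E$. A continuous pair $(\cX,\cY)$, with diagonal $Z(t)=(\cX(t,t),\cY(t,t))$, solves \eqref{ODE} if and only if
\begin{equation}\label{lift}
\cX(t,s)=x(t)+\int_0^sf^Z(t,r)dr,\qquad \cY(t,s)=h^Z(t)+\int_s^Tg^Z(t,r)dr
\end{equation}
on $\Delta_*$ and $\Delta^*$, respectively. In that case, setting $s=t$ shows that $Z$ solves \eqref{FBVIE}. Thus $Z$, and with it $(\cX,\cY)$, is uniquely determined. Conversely, if $Z$ is the solution of \eqref{FBVIE}, then \eqref{lift} defines a continuous pair with diagonal $Z$, and this pair solves \eqref{ODE}. The last assertion of the theorem holds because \eqref{MC} entered only through \eqref{IMC}.
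\end{proof}

\section{Examples}\label{sec:ex}

The first example shows that the integrated condition \eqref{IMC} is strictly weaker than \eqref{MC}.

\begin{example}[Coupling Through Exponential Memory]
Let $\beta\ges0$. Let $q:[0,T]\times\R^n\to\R^n$ be continuous and uniformly Lipschitz in its second argument, with $\lan q(t,x_1)-q(t,x_2),x_1-x_2\ran\ges\gamma|x_1-x_2|^2$ for some $\gamma>0$. For continuous $x$, consider
$$
X(t)=x(t)-\int_0^te^{-\beta(t-s)}Y(s)ds,\qquad Y(t)=q(t,X(t))+\int_t^Te^{-\beta(s-t)}X(s)ds.
$$
Then (A2) and \eqref{G} hold with $G=0$ and $G_0=0$. For continuous $\varphi$, the function $w(t)=\int_0^te^{-\beta(t-s)}\varphi(s)ds$ satisfies $w'+\beta w=\varphi$, so
$$
P(\varphi):=\int_0^T\lan\varphi,w\ran dt=\frac12|w(T)|^2+\beta\int_0^T|w|^2dt\ges0.
$$
By Fubini's theorem, the left side of \eqref{IMC} equals $-P(\h Y)-P(\h X)-\int_0^T\lan\h h,\h X\ran dt$. Hence \eqref{IMC} holds, and Theorem \ref{thm} gives a unique solution.

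However, \eqref{MC} fails for every choice of $G$ and $\gamma$. Take $X_1=X_2$ and $\h Y(s)=e^{\beta s}(1-4s/T)\xi$, where $|\xi|=1$. At $t=0$ the right side of \eqref{MC} vanishes, while the left side equals $-\int_0^T(1-4s/T)ds=T>0$.
\end{example}

The second example concerns the misprint mentioned in Remark \ref{rem}.

\begin{example}[A Resonant System]\label{ex2}
Let $n=m=1$, $T=\pi/2$, and consider
$$
X(t)=\int_0^t\int_s^TY(r)drds,\qquad Y(t)=X(t).
$$
This is \eqref{FBVIE} with zero free term, $K=1$, $f(t,s,x,y,y',x')=y'$, $g=0$, and $h(t,x,x')=x$. Conditions (A2) and \eqref{G} hold with $G=0$ and $G_0=0$. If $\h f$ were a difference in the last argument alone, it would vanish, and \eqref{MC} would hold with $\gamma=1$. Yet $X(t)=Y(t)=c\sin t$ is a solution for every $c\in\R$.
\end{example}

\section{Conclusion}

Under the monotonicity and Lipschitz conditions (A1) and (A2), the well-posedness theorem of Li, Wang, and Yong follows from the single estimate \eqref{key} and the contraction principle. Since the estimate is uniform down to $\lambda=0$, the continuation can begin at the identity, and no earlier existence theorem for differential or Volterra equations is required. The same proof removes the H\"older assumption in time and needs the monotonicity inequality only in integrated form.

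\end{document}
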